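# A Short Proof of the Recovery Bound for Intermediate Layer Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Daras, Dean, Jalal and Dimakis (2021), which concerns compressed sensing with a generator whose intermediate layer may deviate within an $l_1$ ball. The original proof runs a chaining argument over two kinds of nets. Ours uses one net in the initial latent space and one Gaussian comparison, which we prove by checking the sign of a derivative. The result is also stronger: with the same order of measurements, the additive error falls from order $\delta\log(4K)\frac{\sqrt p}{K}\log\frac{\sqrt p}{K}$ to $\delta$.

## 1 Introduction

We consider the recovery of a signal from Gaussian measurements, using a deep generator as a prior. In the CSGM framework (Bora et al., 2017), one searches the range of the generator for the image that best fits the measurements. Intermediate Layer Optimization (ILO), due to Daras et al. (2021), enlarges this range by allowing a small $l_1$ perturbation at a hidden layer of dimension $p$. Their main theorem shows that the number of extra measurements grows only logarithmically with $p$.

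Their proof covers the $l_1$ ball in two ways, by Maurey's method and by volume, and applies the Johnson–Lindenstrauss lemma to a coarse net. It then refines the net through a chain of scales, changing covers partway and tuning a failure probability at each scale. An operator norm bound ends the chain. The outcome is a set-restricted eigenvalue condition (S-REC), from which recovery follows. We show that these steps can be avoided by measuring complexity at the input of the generator, where the sets involved are balls.

### 1.1 Our Contributions

1. We prove the ILO recovery bound from two short lemmas (Sections 5.1.1–5.1.3). The only outside inputs are the four textbook facts in Section 3.1. No comparison theorem, entropy integral or matrix deviation inequality is assumed.
2. The same proof removes the factor $\sqrt p$ from the additive error, and lowers the approximation factor from $1+4/\gamma$ to $(2-\gamma)/\gamma$. All constants are explicit.
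3. We correct the original statement at its endpoint. Its additive term vanishes at $K=\sqrt p$, and the bound is false there. We prove it for $1\le K\le(1-p^{-a})\sqrt p$, for any $a\geq 1$, with a sample constant linear in $a$, and we show that this dependence is necessary.

## 2 The Estimator

### 2.1 Setting

Let $G_1:\mathbb R^k\to\mathbb R^p$ be $L_1$-Lipschitz and let $G_2:\mathbb R^p\to\mathbb R^n$ be $L_2$-Lipschitz. We write $\|\cdot\|$ for the Euclidean norm, $B_q^d(r)$ for the $l_q$ ball of radius $r$ in $\mathbb R^d$, and $\oplus$ for the Minkowski sum. Logarithms are natural. Given $r_1,\delta,K>0$, put
$$r_2=\frac{K\delta}{L_2},\qquad R=\frac{L_1L_2r_1}{\delta},\qquad \mathcal E=G_1(B_2^k(r_1))\oplus B_1^p(r_2).$$
The compact set $\mathcal E$ is the *extended range*. A signal $x\in\mathbb R^n$ is fixed. A matrix $A\in\mathbb R^{m\times n}$ is then drawn with i.i.d. $\mathcal N(0,1/m)$ entries, and we observe $Ax$.

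### 2.2 Approach

Following Daras et al. (2021), we compare a *true optimum* with a *measurements optimum*:
$$\bar z^p\in\arg\min_{w\in\mathcal E}\|x-G_2(w)\|,\qquad \tilde z^p\in\arg\min_{w\in\mathcal E}\|Ax-AG_2(w)\|.$$
The estimate is $G_2(\tilde z^p)$. Our bounds hold for every choice of the minimizer $\tilde z^p$.

## 3 Theoretical Analysis

### 3.1 Preliminaries

For a bounded set $T\subset\mathbb R^d$, let $\mathcal G(T)=\mathbb E\sup_{t\in T}\langle h,t\rangle$, where $h\sim\mathcal N(0,I_d)$. We use the following standard facts.

**(F1) Interpolation.** Let $X,Y$ be independent centered Gaussian vectors with covariances $\Sigma_X,\Sigma_Y$. Let $f$ be smooth with bounded first and second derivatives, and put $Z_\tau=\sqrt\tau X+\sqrt{1-\tau}\,Y$. For $0<\tau<1$,
$$\frac{d}{d\tau}\mathbb Ef(Z_\tau)=\frac12\,\mathbb E\big\langle\Sigma_X-\Sigma_Y,\nabla^2f(Z_\tau)\big\rangle .$$
This is the chain rule followed by Gaussian integration by parts (see, e.g., Chatterjee, 2005).

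**(F2) Concentration.** Let $\Phi$ be a 1-Lipschitz function of a standard Gaussian vector, and let $\lambda>0$. Each of the events $\Phi\ge\mathbb E\Phi+\lambda$ and $\Phi\le\mathbb E\Phi-\lambda$ has probability at most $e^{-\lambda^2/2}$ (Boucheron et al., 2013, Theorem 5.6).

**(F3) Expected norms.** If $g\sim\mathcal N(0,I_d)$, then
$$\sqrt d-\sqrt2\le\mathbb E\|g\|\le\sqrt d,\qquad \mathbb E\|g\|_\infty\le\sqrt{2\log(2d)}.$$
The lower bound follows from $\big|\|g\|-\sqrt d\big|\le\big|\|g\|^2-d\big|/\sqrt d$ and $\operatorname{Var}\|g\|^2=2d$.

**(F4) Nets.** In any norm on $\mathbb R^d$, a subset of a ball of radius $r$ has an $\eta$-net of at most $(1+2r/\eta)^d$ points.

### 3.2 Intermediate Layer Optimization

Theorem 1 of Daras et al. (2021) asserts the following for $K\le\sqrt p$. If
$$m=\frac1{(1-\gamma)^2}\,\Omega\big(k\log R+K^2\log p\big),\tag{1}$$
then, with probability $1-e^{-\Omega((1-\gamma)^2m)}$,
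$$\|x-G_2(\tilde z^p)\|\le\Big(1+\frac4\gamma\Big)\|x-G_2(\bar z^p)\|+\frac{\Lambda\delta}{\gamma},\qquad \Lambda=\log(4K)\,\frac{\sqrt p}{K}\log\frac{\sqrt p}{K}.\tag{2}$$
Their lemmas assume $1<K<\sqrt p$. Some lower limit on $K$ is needed, since $\Lambda<0$ for $K<1/4$. As usual, we read (1) with its logarithms bounded away from zero, say $R,p\ge2$. Then
$$D:=k\log(3+2R)+K^2\log(2p)$$
is at most $3(k\log R+K^2\log p)$.

**Theorem 1.** *Let $K>0$, $0<\gamma<1$ and $m\ge48D/(1-\gamma)^2$. With probability at least $1-e^{-(1-\gamma)^2m/10}$,*
$$\|x-G_2(\tilde z^p)\|\le\max\Big\{\frac{2-\gamma}{\gamma}\,\|x-G_2(\bar z^p)\|,\ \delta\Big\}.\tag{3}$$

Inequality (3) implies (2) whenever $\Lambda\ge1$, and in particular for $1\le K\le\sqrt p/2$. For larger $K$, condition (1) already asks for order $p\log p$ measurements. The same proof at a finer scale handles that case too.

**Corollary 1.** *Let $a\ge1$, $1\le K\le(1-p^{-a})\sqrt p$, $0<\gamma<1$ and $m\ge384\,aD/(1-\gamma)^2$. Then (2) holds with probability at least $1-e^{-(1-\gamma)^2m/10}$.*

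**Remark 1 (Choice of $K$).** Taking $a=2$ covers every $K$ with $1\le K^2\le p-1$. Section 5.2 shows that (2) fails at $K=\sqrt p$, and that the number of measurements must grow linearly with $a$. Theorem 1 itself has no restriction on $K$.

**Remark 2 (Parameter Scaling).** Daras et al. suggest taking $K\approx\sqrt k$, and list an additive error growing like $\sqrt p$ as one cost of that choice. Theorem 1 removes this cost: $O(k\log(Rp))$ measurements give additive error $\delta$.

### 3.3 Sketch of the proof

It suffices to show that $A$ keeps a fraction $\gamma$ of the length of every residual $G_2(G_1(z)+v)-x$ that is longer than $\delta$. Away from the origin, normalization is Lipschitz, so the direction of such a residual is a Lipschitz function of $(z,v)$.

Lemma 1 bounds how much a Gaussian matrix can shrink a Lipschitz family of unit vectors, in terms of $\mathcal G$ of the *parameter set*. When $z$ stays near one net point, the rescaled parameter set lies in $B_2^k(\sqrt2)\times B_1^p(\sqrt2K)$. For this product, $\mathcal G=O(\sqrt k+K\sqrt{\log p})$. Concentration and a union bound over the net finish the proof. The details are in the Appendix.

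**Related Work:** The closest work is Daras et al. (2021), which contains the only earlier proof of (2) that we know. It extends the chaining argument of Bora et al. (2017) and the sparse deviation model of Dhar et al. (2018). Our latent net is the one used by Bora et al. Daras et al. also compute $\mathcal G$ of the $l_1$ ball, but convert it into a covering number. Berk (2020) carries the chaining argument over to subgaussian demixing, and Liu and Scarlett (2020) estimate the Gaussian width of a generator's range through a net. Scarlett et al. (2022) survey the area.

Lemma 1 is not new as an inequality. It follows by combining the lower bound of Gordon (1988) with the Sudakov–Fernique inequality (Sudakov, 1971; Fernique, 1975). We prove it in one computation, using the log-sum-exp interpolation of Chatterjee (2005). The observation that a single soft maximum suffices for Gordon's bound appears in Stojnic (2016). Following such a bound with concentration is Gordon's escape argument, which is standard in convex recovery (Chandrasekaran et al., 2012). Our contribution is to apply these ideas to normalized residuals in latent coordinates.

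## 4 Conclusions and Future Work

The ILO guarantee follows from one Gaussian comparison in the latent space, and its additive error need not depend on the intermediate dimension. Our argument relies on the Gaussian entries assumed in the original theorem. It does not cover the separate lemma of Daras et al. on partial circulant matrices, and a comparably short treatment of those matrices would be of interest.

## 5 Appendix

### 5.1 Proofs

Throughout, $\epsilon=1-\gamma$ and $W=\sqrt m\,A$, so $W$ has i.i.d. standard Gaussian entries.

#### 5.1.1 Comparison for Lipschitz families

**Lemma 1.** *Let $T\subset\mathbb R^d$ be nonempty and bounded. Let $(u_t)_{t\in T}$ be unit vectors in $\mathbb R^n$ with $\|u_s-u_t\|\le\|s-t\|$ for all $s,t\in T$. Then, for $g\sim\mathcal N(0,I_m)$,*
$$\mathbb E\inf_{t\in T}\|Wu_t\|\ge\mathbb E\|g\|-\mathcal G(T).$$

*Proof.* By exhausting a countable dense subset of $T$ and using dominated convergence, we may assume that $T$ is finite. Take $W$, $g$ and $h\sim\mathcal N(0,I_d)$ independent. We compare the Gaussian vectors
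$$X=(Wu_t,\,0)_{t\in T},\qquad Y=(g,\,\langle h,t\rangle)_{t\in T},$$
whose coordinates we denote by $(y_t,b_t)\in\mathbb R^m\times\mathbb R$. The matrix $\Sigma_X-\Sigma_Y$ has:

- $(y_s,y_t)$ block equal to $(\langle u_s,u_t\rangle-1)I_m=-\frac12\|u_s-u_t\|^2I_m$, which is zero for $s=t$;
- $(b_s,b_t)$ entry equal to $-\langle s,t\rangle$;
- mixed $(y_s,b_t)$ blocks equal to zero.

For $\beta>0$, define
$$F(\xi)=-\frac1\beta\log\sum_{t\in T}e^{-\beta\xi_t},\qquad \phi(y)=\sqrt{\|y\|^2+\beta^{-2}},\qquad f=F\big((\phi(y_t)-b_t)_{t\in T}\big).$$
The function $f$ is smooth with bounded first and second derivatives, and $\|\nabla\phi\|\le1$. The weights $\pi_t=\partial_tF$ are positive and sum to one. Hence the Hessian $(F_{st})$ of $F$ has zero row and column sums, and $F_{st}=\beta\pi_s\pi_t\ge0$ for $s\ne t$. At every point,
$$
\begin{aligned}
\langle\Sigma_X-\Sigma_Y,\nabla^2f\rangle
&=-\frac12\sum_{s\ne t}F_{st}\,\|u_s-u_t\|^2\,\langle\nabla\phi(y_s),\nabla\phi(y_t)\rangle-\sum_{s,t}F_{st}\langle s,t\rangle\\
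&=\frac12\sum_{s\ne t}F_{st}\Big(\|s-t\|^2-\|u_s-u_t\|^2\,\langle\nabla\phi(y_s),\nabla\phi(y_t)\rangle\Big)\ \ge\ 0,
\end{aligned}
$$
where the second equality uses the zero row and column sums. By (F1), $\mathbb Ef(X)\ge\mathbb Ef(Y)$.

As $\beta\to\infty$, the function $f$ converges uniformly to $\min_t(\|y_t\|-b_t)$. Therefore
$$\mathbb E\min_t\|Wu_t\|\ge\mathbb E\min_t\big(\|g\|-\langle h,t\rangle\big)=\mathbb E\|g\|-\mathcal G(T).\qquad\square$$

#### 5.1.2 Long residuals in one cell

A *cell of scale $\rho>0$*, with center $(z_0,v_0)\in\mathbb R^k\times\mathbb R^p$, is the set of points $G_1(z)+v$ such that
$$\|z-z_0\|\le\frac{\rho}{L_1L_2},\qquad\|v-v_0\|_1\le\frac{K\rho}{L_2}.\tag{4}$$

**Lemma 2.** *Let $m\ge48\,(k+K^2\log(2p))/\epsilon^2$, and fix a cell of scale $\rho$. With probability at least $1-e^{-\epsilon^2m/8}$, every $w$ in the cell satisfies*
$$\|G_2(w)-x\|\ge\rho\quad\Longrightarrow\quad\|A(G_2(w)-x)\|\ge\gamma\,\|G_2(w)-x\|.\tag{5}$$

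*Proof.* Consider the pairs $(z,v)$ satisfying (4) whose residual $e=G_2(G_1(z)+v)-x$ has $\|e\|\ge\rho$. If there are none, the claim is trivial. Otherwise, label each pair injectively by
$$t=\frac{\sqrt2L_2}{\rho}\big(L_1(z-z_0),\ v-v_0\big),\qquad\text{and put}\quad u_t=\frac e{\|e\|}.$$
The set $T$ of labels lies in $B_2^k(\sqrt2)\times B_1^p(\sqrt2K)$. By (F3),
$$\mathcal G(T)\le\sqrt{2k}+2K\sqrt{\log(2p)}.$$
For two such pairs we have $\|e-e'\|^2=(\|e\|-\|e'\|)^2+\|e\|\|e'\|\,\|u_t-u_{t'}\|^2$, and so
$$\|u_t-u_{t'}\|\le\frac{\|e-e'\|}\rho\le\frac{L_2}\rho\big(L_1\|z-z'\|+\|v-v'\|\big)\le\|t-t'\|.$$
Let $\Phi=\inf_{t\in T}\|Wu_t\|$. Lemma 1, (F3) and Cauchy–Schwarz give
$$\mathbb E\Phi\ \ge\ \sqrt m-2\sqrt{2k}-2K\sqrt{\log(2p)}\ \ge\ \sqrt m-\sqrt{12\,(k+K^2\log(2p))}\ \ge\ \Big(1-\frac\epsilon2\Big)\sqrt m .$$
Since the $u_t$ are unit vectors, $\Phi$ is 1-Lipschitz in $W$ for the Frobenius norm. By (F2) with $\lambda=\epsilon\sqrt m/2$, we have $\Phi\ge\gamma\sqrt m$ with the stated probability. This is (5). $\square$

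#### 5.1.3 Proof of main theorem

*Proof of Theorem 1.* Suppose that $N$ cells of scale $\rho$ cover $\mathcal E$. The vector $x-G_2(\bar z^p)$ is fixed, so (F2) and (F3) give
$$\|A(x-G_2(\bar z^p))\|\le(2-\gamma)\|x-G_2(\bar z^p)\|$$
except with probability $e^{-\epsilon^2m/2}$. By Lemma 2 and a union bound, this inequality holds together with (5) for all $w\in\mathcal E$, except with probability at most
$$(N+1)\,e^{-\epsilon^2m/8}.\tag{6}$$
When both hold, either $\|x-G_2(\tilde z^p)\|<\rho$, or
$$\gamma\|x-G_2(\tilde z^p)\|\le\|A(x-G_2(\tilde z^p))\|\le\|A(x-G_2(\bar z^p))\|\le(2-\gamma)\|x-G_2(\bar z^p)\|.$$
This proves (3) with $\rho$ in place of $\delta$.

Now take $\rho=\delta$ and $v_0=0$, and let $z_0$ run over a $\frac\delta{L_1L_2}$-net of $B_2^k(r_1)$. These cells cover $\mathcal E$. By (F4), we can arrange that $N+1\le(1+2R)^k+1\le e^D$. Since $D\le\epsilon^2m/48$, the quantity (6) is at most $e^{-\epsilon^2m/10}$. $\square$

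#### 5.1.4 Proof of Corollary 1

*Proof.* If $K\le\sqrt p/2$, then $\Lambda\ge\log4\cdot2\log2>1$, and Theorem 1 applies.

Suppose that $K>\sqrt p/2$, and take $\rho=\delta p^{-a}$. We have
$$\Lambda\ge\log(\sqrt p/K)\ge1-K/\sqrt p\ge p^{-a},$$
so (3) with $\rho$ in place of $\delta$ implies (2). It remains to bound (6).

In counting cells we may assume $k\le p$. If $k>p$, form the cells from the $L_1$-Lipschitz map $z\mapsto G_1(0)+L_1z$ on $\mathbb R^p$, whose image of $B_2^p(r_1)$ contains $G_1(B_2^k(r_1))$.

Let $z_0$ and $v_0$ run over nets of $B_2^k(r_1)$ and $B_1^p(r_2)$, in the norms and at the radii of (4). By (F4),
$$N\le(1+2Rp^a)^k(1+2p^a)^p\le(1+2R)^k(2p)^{2ap}.$$
Since $p<4K^2$, we get $\log(N+1)\le8aD\le\epsilon^2m/48$. Thus (6) is again at most $e^{-\epsilon^2m/10}$. $\square$

### 5.2 What does not hold at the endpoint

The example below justifies Remark 1 and is not used in the proofs. That Lipschitz priors require some additive error is known from Kamath et al. (2020).

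Take $\gamma=\frac12$, $k=1$, $G_1\equiv0$, $L_1=L_2=\delta=1$, $r_1=2$, $n=m+1$, $x=0$ and $K\ge1$. Let $y_1,\dots,y_M$ be a $\frac1{10}$-net of the sphere of radius $20$ in $\mathbb R^n$, with $M\le401^n$. Let $y_0$ be a unit vector. Join $20y_0$ to $y_0$ by a segment, and to each other $y_j$ by a shortest arc of the sphere. Every path has length less than $63$.

Put $J=\lceil402^{n/p}\rceil$ and $\sigma=1/(63pJ)$. The cube $[-1/p,1/p]^p\subset\mathcal E$ contains $M+1$ disjoint open Euclidean balls of radius $1/(pJ)$. Set $G_2=20\sigma y_0$ outside these balls. On ball $j$, let $G_2$ be radial, tracing $\sigma$ times path $j$ at constant speed from the boundary to the center. Then $G_2$ is 1-Lipschitz, and the true optimum has error $\sigma$.

By standard Gaussian estimates, $\|A\|_{\mathrm{op}}\le3$ and $\|Ay_0\|\ge\frac12$ with probability $1-e^{-\Omega(m)}$. Since $\ker A\ne\{0\}$, some net point then satisfies $\|Ay_j\|\le\frac3{10}$, whereas $\|Ay\|\ge\frac12$ along the whole segment. Every measurements optimum therefore has error $20\sigma$, and (2) would require
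$$20\sigma\le9\sigma+2\Lambda.$$

At $K=\sqrt p$ we have $\Lambda=0$, so this fails however large $m$ is. Next let $m=\lceil Cp\log p\rceil$ with $C\ge1$, and let $K=(1-p^{-a})\sqrt p$. Then $\sigma\ge p^{-O(C)}$, while $\Lambda=O(p^{-a}\log p)$. Hence (2) fails for large $p$ once $a$ exceeds a fixed multiple of $C$.
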